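\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{\otimes}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Qet}[2]{Q_{\mathrm{et}}^{#1,\,#2}}
\newcommand{\Qp}[2]{Q_{\mathrm{Petz}}^{#1,\,#2}}
\newcommand{\Qt}[2]{Q_{\mathrm{tc}}^{#1,\,#2}}
\newcommand{\Ft}{F_{\mathrm{tc}}}

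\begin{document}
\title{A cube-root law for decoding with the Petz recovery map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many qubits can be lost by decoding with the Petz recovery map when the entanglement fidelity is held fixed. For every finite-dimensional channel, if some decoder reaches a given fidelity on a code of dimension $M$, then the transpose channel (the Petz map whose reference is the code projection) reaches it on a code of dimension $\lfloor M^{1/3}\rfloor$. Depolarizing channels of large dimension attain this bound, even if any reference on the code space is allowed. We then show that the transpose channel can also lose a constant fraction of the qubits over many uses of one fixed channel. For the erasure channel with erasure probability $1/2<p<1$, at error $\eps=p$, its best code carries $\frac13\log n+O(1)$ qubits in $n$ uses. A Petz map with a different reference carries at least $\frac12\log n-O(1)$ qubits, and for $p>3/4$ this is optimal among all decoders up to an additive constant.
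\end{abstract}

\section{Introduction}

Let $\Qet n\eps(\cN)$ be the largest number of qubits that $n$ uses of a channel $\cN$ can carry with entanglement fidelity at least $1-\eps$. Beigi, Datta and Leditzky~\cite{BDL16} proved that
\begin{align}\label{eq:bdl}
\Qet n\eps(\cN)\ge nI_c(\cN)+\sqrt{nV_\eps(\cN)}\,\Phi^{-1}(\eps)+O(\log n),
\end{align}
where $I_c$ is the coherent information, $V_\eps$ the quantum dispersion and $\Phi^{-1}$ the standard normal quantile. Their decoder is the \emph{Petz recovery map}
\begin{align}\label{eq:petz}
\cD_\sigma(Y)=\sigma^{1/2}\,\cN^*\big(\cN(\sigma)^{-1/2}\,Y\,\cN(\sigma)^{-1/2}\big)\,\sigma^{1/2},
\end{align}
whose \emph{reference} $\sigma\ge0$ has the code space as its support. We reserve the name \emph{transpose channel} for the standard choice, in which $\sigma$ is the projection onto the code space.

We ask what it costs to insist on this decoder. Write $\Qp n\eps$ for the number of qubits that can be sent when the decoder must have the form \eqref{eq:petz}, and $\Qt n\eps$ when it must be the transpose channel. Thus $\Qt n\eps\le\Qp n\eps\le\Qet n\eps$. The error is the same in all three quantities, and in each the code is optimized for the decoders allowed.

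\subsection{Main results}

Our first result (Theorem~\ref{thm:oneshot}) holds for every finite-dimensional channel and every $\eps\in(0,1)$:
\begin{align}\label{eq:cube}
\Qet1\eps(\cN)=\log M\quad\Longrightarrow\quad \Qt1\eps(\cN)\ge\log\lfloor M^{1/3}\rfloor .
\end{align}
This cannot be improved. For every $\eps$ and every sufficiently large cube $M$, there is a depolarizing channel with $\Qet1\eps=\log M$ and $\Qt1\eps=\Qp1\eps=\frac13\log M$.

These extremal channels change with $M$. Our second and principal result (Theorem~\ref{thm:asymptotic}) concerns a fixed memoryless channel. Let $\cE_p$ be the erasure channel with a fixed input dimension $d\ge2$ and erasure probability $1/2<p<1$. At error $\eps=p$,
\begin{align}\label{eq:main}
\Qt np(\cE_p)=\tfrac13\log n+O(1),\qquad \Qet np(\cE_p)\ge\Qp np(\cE_p)\ge\tfrac12\log n-O(1).
\end{align}
If $p>3/4$, then also $\Qet np(\cE_p)\le\frac12\log n+O(1)$. Asymptotically, the transpose channel therefore carries at most two thirds of the optimal number of qubits, and exactly two thirds when $p>3/4$.

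These channels have $I_c=V_\eps=0$, so \eqref{eq:main} concerns the term that \eqref{eq:bdl} leaves unspecified. It also shows that the freedom to choose $\sigma$ in \eqref{eq:petz} can change the leading order of the code size.

\subsection{Related works}

Barnum and Knill~\cite{BK02} showed that the entanglement fidelity of the transpose channel is at least the square of the optimal one. This result, and comparisons such as~\cite{Bur25}, keep the code fixed and let the error change. Can and Wilde~\cite{CW26} recently gave a simpler one-shot bound for Petz decoding than that of~\cite{BDL16}; see also Cheng~\cite{Che26}. Their hypothesis testing bound pays $\log(1/\nu)$ qubits for a slack $\nu>0$ in the error. The law \eqref{eq:cube} gives the price when no slack is allowed.

For erasure channels with $p<1/2$, the second order term in \eqref{eq:bdl} is optimal. Cheng~\cite{Che26} proved this for $\eps<1/2$, and Wilde~\cite{Wil26} for every $\eps$. Kondra et al.~\cite{Kon26} proved the strong converse for every $p$. Recovery over erasure channels of zero capacity was studied by Hastings~\cite{Has14} and Alhejji et al.~\cite{Alh26}. The optimal fidelity for a fixed code dimension $m$ and arbitrarily many uses is treated by Castro-Landolt, Ahmed and Smith~\cite{CAS26}. The bound $F\le1-p+p/m$ appears in the course of our proof, and we claim no novelty for it. What \eqref{eq:main} requires is the joint dependence on $m$ and $n$, for the optimal decoder and for the transpose channel separately. Theorem~\ref{thm:fidelity} provides it.

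Several of our tools are borrowed. Convexity of the collision relative entropy is used as in~\cite{BDL16}. Averaging the overlaps of decoding tests over pairs of receivers is the method of~\cite{Kon26,Wil26}. Our distribution on pairs, and the stability argument that goes with it, come from Friedgut's work on intersecting families~\cite{Fri08}. Encodings into $W$ states are familiar in approximate erasure correction~\cite{Fai20}.

\subsection{Overview of our method}

For \eqref{eq:cube}, we decode optimally, twirl, and pass to a random subcode. Data processing and convexity show that the depolarizing channel is the worst case, and for that channel the fidelity can be computed.

For \eqref{eq:main}, we show that the best fidelity differs from $1-p$ by a gain and a loss. The gain is of order $1/m$ for a general decoder, but only of order $1/m^2$ for the transpose channel. The loss is of order $m/n$. Balancing the two gives $m\asymp n^{1/2}$ and $m\asymp n^{1/3}$.

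The main task is to prove the loss for every code. If the fidelity is close to $1-p$, then the successfully decoded part of the state is close to an affine function of the erasure pattern, with one coefficient vector $u_i$ for each site $i$. Since a site has bounded dimension, a random half of the other sites has substantial information about the reference system in the state $u_i$. Successful decoding, on the other hand, leaves the erased sites with no such information. We add up tests for the individual $u_i$, with signs given by the erasure pattern, to turn this conflict into an inequality. One interference term remains. For the transpose channel we control it with a local measurement that indicates whether decoding succeeds. For general decoders we use a partial transpose, and this step needs $p>3/4$.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} contains notation and basic lemmas. Section~\ref{sec:oneshot} defines the protocols and proves \eqref{eq:cube}. Section~\ref{sec:erasure} treats the erasure channel. The proofs of three lemmas are given in the appendices.

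\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Hilbert spaces are finite-dimensional, $\log$ and $\exp$ have base two, and inverses are taken on the support. We omit identity factors in tensor products. The norm of a vector and the operator norm are written $\|\cdot\|$, and the Hilbert--Schmidt norm is $\|\cdot\|_2$. For Hermitian $X$, the symbol $\{X\ge t\}$ denotes the corresponding spectral projection. The reference system $R$ and the decoder outputs $L,L'$ have dimension $m$. The projection onto a maximally entangled state of $RL$ is $\Phi_{RL}$.

\subsection{Collision relative entropy and decoding tests}

For a state $\rho$ supported within the support of $\tau\ge0$, put $\exp D_2(\rho\|\tau)=\tr(\tau^{-1/2}\rho\,\tau^{-1/2}\rho)$.

\begin{lemma}[\cite{MDS13,WWY14}]\label{lem:D2}
The function $\exp D_2$ is jointly convex. It does not increase when a channel is applied to both arguments.
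\end{lemma}

\begin{definition}[Decoding test]
The \emph{decoding test} of a channel $\cD\colon B\to L$ is $P=(\id_R\ox\cD^*)(\Phi_{RL})$. Equivalently, $P=W^\dagger\Phi_{RL}W$ for a Stinespring isometry $W$ of $\cD$. It satisfies $0\le P\le I$ and $\tr_RP=I/m$.
\end{definition}

For a unit vector $\psi$ we use the seminorm $\|Z\|_\psi=\big(\frac1m\la\psi|\tr_R(Z^\dagger Z)|\psi\ra\big)^{1/2}$.

\begin{lemma}\label{lem:tests}
Let $P,P'$ be decoding tests on $RB$ and $RB'$, let $Z$ act on $RE$, and let $x,y,\psi$ be vectors on $RBB'E$ with $\|\psi\|=1$.
\begin{enumerate}[{\normalfont(i)}]
\item $|\la Px,P'y\ra|\le\frac1m\la x|P|x\ra^{1/2}\la y|P'|y\ra^{1/2}$.
\item $\|ZP\psi\|\le\|Z\|_\psi$.
\item If $\tr_RZ=0$, then $|\la P\psi,ZP\psi\ra|\le\la\psi|P-P^2|\psi\ra^{1/2}\|Z\|_\psi$.
\item $|\la P\psi,ZP'\psi\ra|\le\frac1m\|Z^\Gamma W\psi\|$, where $W$ is the isometry of $P$, and $Z^\Gamma$ is the partial transpose of $Z$ on $R$, regarded as an operator on $LE$.
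\end{enumerate}
\end{lemma}

The next lemma says that two parties who hold all but a small part of a purification cannot both be ignorant of $R$. It is a form of the relation between smooth min- and max-entropies used in~\cite{MW14,BDL16}.

\begin{lemma}\label{lem:know}
Let $u$ be a vector on $RBB'E$ with $\dim E=d$, and put
\[
\beta(B)=\max\{\la u|O|u\ra:\ 0\le O_{RB}\le I,\ \tr_RO\le I\}.
\]
Then $\beta(B)+\beta(B')\ge\|u\|^2/(9d)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tests}.

\section{Entanglement transmission with a prescribed decoder}\label{sec:oneshot}

\subsection{Protocols}

As in~\cite{BDL16}, a code for $\cN\colon A\to B$ is an $m$-dimensional subspace of $\cH_A$. Let $\psi$ be maximally entangled between this subspace and $R$, and let $\rho_{RB}=(\id\ox\cN)(|\psi\ra\la\psi|)$. We may assume that the decoder maps into the code space, since replacing outputs outside it by a code state cannot lower the fidelity. A decoder with test $P$ then has entanglement fidelity $F=\tr(P\rho_{RB})$.

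The quantities $\Qet1\eps$, $\Qp1\eps$ and $\Qt1\eps$ are the largest values of $\log m$ for which some code has $F\ge1-\eps$ with, respectively, some decoder, some $\cD_\sigma$, or the transpose channel. Their $n$-blocklength versions are obtained by replacing $\cN$ with $\cN^{\ox n}$.

We complete $\cD_\sigma$ to a channel by preparing a fixed state on the kernel of $\cN(\sigma)$. This has no effect on $F$. If $K_k$ are Kraus operators of $\cN$ restricted to the code, the fidelity of $\cD_\sigma$ is
\begin{align}\label{eq:kraus}
F_\sigma=\frac1{m^2}\sum_{k,l}\big|\tr\big(\sigma^{1/2}K_k^\dagger\,\cN(\sigma)^{-1/2}K_l\big)\big|^2 .
\end{align}
For the transpose channel, taking the adjoint of \eqref{eq:petz} gives the test on the support of $\rho_B$, and hence the well-known formula for its fidelity~\cite{BCW14}:
\begin{align}\label{eq:tc}
P=\tfrac1m\,\rho_B^{-1/2}\rho_{RB}\,\rho_B^{-1/2},\qquad \Ft=\tfrac1m\exp D_2(\rho_{RB}\|I_R\ox\rho_B).
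\end{align}

\subsection{One-shot bound}

\begin{theorem}[Cube-root law]\label{thm:oneshot}
Fix $\eps\in(0,1)$.
\begin{enumerate}[{\normalfont(i)}]
\item If $\Qet1\eps(\cN)=\log M$, then $\Qt1\eps(\cN)\ge\log\lfloor M^{1/3}\rfloor$.
\item For every sufficiently large integer $k$ there is a depolarizing channel $\cN$ of dimension $k^3$ with $\Qet1\eps(\cN)=3\log k$ and $\Qt1\eps(\cN)=\Qp1\eps(\cN)=\log k$.
\end{enumerate}
\end{theorem}

Both parts rest on one computation. Let $\Delta_a(X)=aX+b\tr(X)I/M$, with $b=1-a$, be the depolarizing channel on $\mathbb C^M$. Its entanglement fidelity is $a+b/M^2$.

\begin{lemma}\label{lem:depol}
Let $0<a\le1$. For every $m$-dimensional code for $\Delta_a$ and every reference $\sigma$,
\begin{align}\label{eq:depol}
F_\sigma\le\Ft=a+b\Big(\frac1{m^2}-\frac{t\,(m^2-1)}{mM}\Big),\qquad t=\frac a{a+bm/M}.
\end{align}
\end{lemma}

\begin{proof}
Rescaling $\sigma$ does not change $\cD_\sigma$, so write $\sigma=\sum_{j\le m}\sigma_j|j\ra\la j|$ with $\sum_j\sigma_j=1$. Put $t_j=a\sigma_j/(a\sigma_j+b/M)$. We use the Kraus operators $K_0=\sqrt a\sum_{j\le m}|j\ra\la j|$ and $K_{xj}=\sqrt{b/M}\,|x\ra\la j|$, where $x\le M$ and $j\le m$.

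In the sum \eqref{eq:kraus}, the pair $(K_0,K_0)$ contributes $a(\sum_j\sqrt{t_j})^2$. The pairs containing $K_0$ once contribute $2\frac bM\sum_jt_j$. The remaining pairs contribute $\frac bM(M-\sum_jt_j)$. Hence
\[
m^2F_\sigma=a\Big(\sum_j\sqrt{t_j}\Big)^2+b+\frac bM\sum_jt_j .
\]
Both $t_j$ and $\sqrt{t_j}$ are concave in $\sigma_j$, so the maximum is attained at $\sigma_j=1/m$, where $t_j=t$. The identity $at=a-btm/M$ now gives \eqref{eq:depol}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oneshot}}

\paragraph{Random subcode:} The case $M=1$ is trivial. Otherwise take a code $\cH\cong\mathbb C^M$ and a decoder $\cD$ with fidelity at least $1-\eps$. Fix a subspace $\cH_0\subseteq\cH$ of dimension $m=\lfloor M^{1/3}\rfloor$, and let $U$ be a Haar random unitary on $\cH$. The average of the channels
\[
X\mapsto U^\dagger\,\cD\big(\cN(UXU^\dagger)\big)\,U
\]
is a depolarizing channel $\Delta_a$ with $a+b/M^2\ge1-\eps$~\cite{HHH99}.

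Consider the code $U\cH_0$ for $\cN$. In \eqref{eq:tc}, apply $U^\dagger\cD(\cdot)U$ to $B$ and then average over $U$. By Lemma~\ref{lem:D2}, the mean of $\Ft$ over these codes is at least the value of $\Ft$ for the code $\cH_0$ and the channel $\Delta_a$. If $a>0$, then \eqref{eq:depol}, $t\le1$ and $m^3\le M$ show that this value is at least
\[
a+b\Big(\frac1{m^2}-\frac mM+\frac1{mM}\Big)\ge a+\frac b{M^2}\ge1-\eps .
\]
If $a\le0$, then $1-\eps\le1/M^2$, while discarding $B$ in \eqref{eq:tc} shows that $\Ft\ge1/m^2$ for every code. This proves (i).

\paragraph{Optimality:} Let $M=k^3$ and $b=\eps M^2/(M^2-1)$. The whole input space of $\Delta_a$, with the identity decoder, has fidelity $1-\eps$. Thus $\Qet1\eps(\Delta_a)=\log M$. Since $a\to1-\eps$, we have $a\ge1/(2k+1)$ for large $k$.

If an $m$-dimensional code has $F_\sigma\ge1-\eps$, the bracket in \eqref{eq:depol} is nonnegative. This rearranges to $m(m^2-1/a)\le k^3$, which fails for $m\ge k+1$. Hence $\Qp1\eps(\Delta_a)\le\log k$, and (i) gives $\Qt1\eps(\Delta_a)\ge\log k$. \qed

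\section{Example: erasure channels of zero capacity}\label{sec:erasure}

Fix $d\ge2$ and $1/2<p<1$, and put
\[
\eta=1-p,\qquad\theta=\eta/p<1 .
\]
The channel $\cE_p^{\ox n}$ delivers a random set $S\subseteq[n]$ of the $d$-dimensional sites $A_1,\dots,A_n$. Each site belongs to $S$ independently with probability $\eta$, and the receiver learns $S$. From now on $c$ and $C$ denote positive constants that depend only on $p$ and $d$. They may change from line to line.

\begin{theorem}[Fidelity bounds]\label{thm:fidelity}
Let $n\ge1$ and $m\ge2$, and consider $m$-dimensional codes for $\cE_p^{\ox n}$, where $1/2<p<1$.
\begin{enumerate}[{\normalfont(i)}]
\item If $m\le n$, there is a code with $\Ft\ge\eta+p/m^2-p/\lfloor n/m\rfloor$. There are also a code and a reference $\sigma$ with $F_\sigma\ge\eta+c/m-p/\lfloor n/m\rfloor$.
\item Every code satisfies $\Ft\le\eta+C/m^2-c\min\{1,m/n\}$.
\item If $p>3/4$, every code and every decoder satisfy $F\le\eta+C/m-c\min\{1,m/n\}$.
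\end{enumerate}
\end{theorem}

\paragraph{Outline of the proof:} Part (i) is an explicit construction. The upper bounds take the following steps:
\begin{enumerate}[(a)]
\item Approximating the decoded vector by an affine function of the erasure pattern (Lemma~\ref{lem:affine})
\item Constructing success flags for the transpose channel (Lemma~\ref{lem:flag})
\item Bounding what erased sites know about $R$ in the affine coefficients (Lemma~\ref{lem:signed})
\item Comparing this bound with Lemma~\ref{lem:know}
\end{enumerate}

\subsection{Affine approximation}

Fix a code, with state $\psi$ on $RA_1\cdots A_n$, and a decoder. The decoder has a test $P_S$ on $RA_S$ for each $S$. Define
\[
v(S)=P_S\psi,\qquad F=\E\la\psi,v(S)\ra,\qquad\delta=\E\la\psi|P_S-P_S^2|\psi\ra .
\]
Parts (ii) and (iii) are trivial when $F<\eta/2$, so we assume $F\ge\eta/2$ in their proofs. Let
\[
\ell(S)=\E v+\sum_i(\mathbf 1_{i\in S}-\eta)\,u_i
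\]
be the orthogonal projection of $v$ onto the affine functions of the indicators $\mathbf 1_{i\in S}$.

Given $S$, choose $S'\subseteq S^c$ by including each site independently with probability $\theta$. Each site then lies in $S$, in $S'$ or in neither with probabilities $\eta,\eta,1-2\eta$, so the pair is exchangeable. Put
\begin{align}\label{eq:s}
\omega=\E\la v(S),v(S')\ra,\qquad s=\omega-\frac{F(F-\eta)}p,\qquad N_S=\frac1\theta\,\E[P_{S'}\mid S].
\end{align}
The number $\omega$ is real, and $|\omega|\le F/m$ by Lemma~\ref{lem:tests}(i). In particular $s\le C$.

\begin{lemma}\label{lem:affine}
We have $s\ge\theta\delta\ge0$, and
\begin{gather}
\E\|v-\ell\|^2\le Cs,\qquad \tfrac14-Cs\le\sum_i\|u_i\|^2\le C,\label{eq:affine}\\
\E\|N_S\psi-(\psi-v(S))\|^2\le C(s+m^{-2}).\label{eq:rest}
\end{gather}
\end{lemma}

\begin{proof}
Expand $v=\sum_{J\subseteq[n]}\chi_Jv_J$ in the orthonormal basis $\chi_J(S)=\prod_{i\in J}(\mathbf 1_{i\in S}-\eta)/\sqrt{\eta p}$. A one-site calculation gives $\E[\chi_J(S')\mid S]=(-\theta)^{|J|}\chi_J(S)$. Thus
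\[
\omega=\sum_J(-\theta)^{|J|}\|v_J\|^2,\qquad F-\delta=\sum_J\|v_J\|^2 .
\]
Write $v_\emptyset=F\psi+\xi$ with $\xi\perp\psi$. Adding $\theta$ times the second identity to the first, and using $1+\theta=1/p$, we obtain
\[
s=\theta\delta+\frac{\|\xi\|^2}p+\sum_{|J|\ge2}\big(\theta+(-\theta)^{|J|}\big)\|v_J\|^2 .
\]
The coefficients in the sum are at least $\theta(1-\theta^2)$. This proves $s\ge\theta\delta$ and the first bound in \eqref{eq:affine}.

From $s\ge0$ and $\omega\le F/m$ we get $F\le\eta+p/m$, and so $F(1-F)\ge\eta p/4$. The bounds on the $u_i$ follow from
\[
\eta p\sum_i\|u_i\|^2=F(1-F)-\delta-\|\xi\|^2-\E\|v-\ell\|^2 .
\]
Finally,
\[
N_S\psi-(\psi-v(S))=\frac{(F-\eta)\psi+\xi}\eta+\frac1\theta\sum_{|J|\ge2}\big(\theta+(-\theta)^{|J|}\big)\chi_J(S)\,v_J .
\]
Since $|F-\eta|=p|\omega-s|/F\le C(1/m+s)$ and $s\le C$, this gives \eqref{eq:rest}.
\end{proof}

We will also need to extract the $u_i$ after conditioning. Let $U$ be a random set. Given $U$, let $\tilde S\subseteq U^c$ contain each site independently with probability $r\in(0,1)$, where $r$ depends only on $p$. Suppose that $\tilde S$ has the same law as $S$. For $i\notin U$ put
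\[
w_i(U)=\frac{\E[(\mathbf 1_{i\in\tilde S}-r)\,v(\tilde S)\mid U]}{r(1-r)} .
\]
The same formula applied to $\ell$ returns $u_i$. Bessel's inequality, applied to $v-\ell$, therefore gives
\begin{align}\label{eq:cond}
\E\sum_{i\notin U}\|w_i(U)-u_i\|^2\le Cs .
\end{align}

\subsection{Success flags for the transpose channel}

The next lemma is the only step of the upper bounds that uses the form of the transpose channel. It provides a measurement on the receiver's system which separates the decoded part of the state from the rest.

\begin{lemma}[Success flag]\label{lem:flag}
Let $\psi$ be a unit vector on $RBE$ with marginal $\rho_{RB}$, and let $P$ be given by \eqref{eq:tc}. Put $v=P\psi$ and $\delta_0=\la\psi|P-P^2|\psi\ra$. Let $N$ act on $RE$ with $0\le N\le I/\theta$ and $\tr_RN\le I/(\theta m)$, and put $e=\|N\psi-(\psi-v)\|$. Then there is a projection $f$ on $B$ such that
\[
\|(I-f)v\|^2\le\frac\theta4\,\delta_0+\frac C{m^2},\qquad \la\psi|f\ox N|\psi\ra\le C\big(e^2+\delta_0+m^{-2}\big).
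\]
\end{lemma}

\begin{proof}
Regard vectors as matrices with rows indexed by $B$ and columns by $RE$. Operators on $B$ act on the left, and $N$ acts as right multiplication by its transpose $\bar N$, which obeys the same bounds as $N$. Let $\Psi=[\Psi_1\cdots\Psi_m]$ be the matrix of $\psi$, with polar decomposition $\Psi=V|\Psi|$, where $V=\rho_B^{-1/2}\Psi$. Set
\[
\Pi=V^\dagger V,\qquad X=\tfrac1mI_R\ox\tr_R|\Psi|,\qquad H=|\Psi|-X .
\]
The $j$th block of $v$ is $\frac1m\rho_B^{-1/2}\Psi_j\sum_k\Psi_k^\dagger\rho_B^{-1/2}\Psi_k$, so the matrix of $v$ is $VX$. It follows that
\[
\|X\|_2^2=\tr(|\Psi|X)=\la\psi,v\ra\le1,\qquad\|(I-\Pi)X\|_2^2=\delta_0 .
\]
Let $J=\{\bar N\ge1/2\}$, so that $J\le2\bar N$. Because $X$ acts trivially on $R$,
\begin{align}\label{eq:XN}
\|X\bar N^{1/2}\|_2^2\le\frac1{\theta m^2},\qquad\|JX\|_2^2\le\frac2{\theta m^2}.
\end{align}
Next we have
\[
H(I-\bar N)=V^\dagger(\Psi-\Psi\bar N-VX)-(I-\Pi)X+X\bar N .
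\]
The operator $H$ is Hermitian, and $I-\bar N\ge1/2$ on the range of $I-J$. Hence
\begin{align}\label{eq:JH}
\|(I-J)H\|_2=\|H(I-J)\|_2\le2\Big(e+\sqrt{\delta_0}+\frac1{\theta m}\Big).
\end{align}

Put $G=VJV^\dagger$, $\kappa=\theta/16$ and $f=\{G<1-\kappa\}$. The operator $Y=(I-f)G^{-1}VJ$ satisfies
\[
YY^\dagger=(I-f)G^{-1}\le2I,\qquad Y(I-\Pi)Y^\dagger=(I-f)(G^{-1}-I)\le2\kappa I .
\]
Moreover, $(I-f)VX=Y\Pi X=YJX-Y(I-\Pi)X$. By \eqref{eq:XN}, the squared norm of this matrix is at most $8/(\theta m^2)+4\kappa\delta_0$. This is the first claim.

For the second, note that $(I-G)\Psi=V(I-J)(X+H)$ and that $I-G\ge\kappa$ on the range of $f$. Thus
\[
\la\psi|f\ox N|\psi\ra^{1/2}=\|f\Psi\bar N^{1/2}\|_2\le\kappa^{-1}\big(\|X\bar N^{1/2}\|_2+\theta^{-1/2}\|(I-J)H\|_2\big).
\]
Now apply \eqref{eq:XN} and \eqref{eq:JH}.
\end{proof}

\subsection{Tests on the erased sites}

Let $T$ be a uniformly random subset of $[n]$. Given $T$, choose $S\subseteq T^c$ by including each site independently with probability $q=2\eta<1$. Then $S$ has the law of the delivered set, and every site of $T$ is erased.

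\begin{lemma}\label{lem:signed}
For each $T$ and each $i\notin T$, let $Z_i=Z_i(T)$ be a Hermitian operator on $RA_T$ with $\tr_RZ_i=0$ and $\|Z_i\|\le1$. Let $\lambda\ge0$ satisfy $\sum_{i\notin T}\|Z_i\|_\psi^2\le\lambda^2$ for every $T$. Put
\[
\cS=\E\sum_{i\notin T}\la u_i|Z_i|u_i\ra,\qquad\cX=\E\sum_{i\notin S\cup T}\la v(S)|Z_i|u_i\ra .
\]
Then $|\cS|\le C\big(|\cX|+(1+\lambda)\sqrt s\,\big)$.
\end{lemma}

The proof is in Appendix~\ref{app:signed}. To make $\cS$ large, let $O_i=O_i(T)$ attain the maximum $\beta(A_T)$ of Lemma~\ref{lem:know} for the vector $u_i$. Conditionally on $i\notin T$, the set $T$ and its complement in $[n]\setminus\{i\}$ have the same law. Lemma~\ref{lem:know} with $E=A_i$, followed by \eqref{eq:affine}, gives
\begin{align}\label{eq:signal}
\E\sum_{i\notin T}\la u_i|O_i|u_i\ra\ge\frac1{36d}\sum_i\|u_i\|^2\ge c_0-Cs,\qquad c_0=\frac1{144d}.
\end{align}

\subsection{Proof of Theorem~\ref{thm:fidelity}}

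\paragraph{Code construction:} Choose $m$ disjoint blocks of $k=\lfloor n/m\rfloor$ sites. Let $|\bar0\ra=|0\ra^{\ox n}$. For $1\le j\le m$, let $|\bar\jmath\ra$ be the uniform superposition of the $k$ strings that have a single $1$, located in block $j$, and zeros elsewhere. Let $t_j$ be the fraction of block $j$ that lies in $S$. For fixed $S$, up to relabeling the output, the channel acts on these states with Kraus operators
\[
K_0=|0\ra\la\bar0|+\sum_j\sqrt{t_j}\,|j\ra\la\bar\jmath|,\qquad K_j=\sqrt{1-t_j}\,|0\ra\la\bar\jmath| .
\]
Each $t_j$ has mean $\eta$ and variance $\eta p/k$. Put $\tau=\E\sqrt{t_j}$, so that $\eta\le\tau\le\sqrt\eta$. The inequality $\sqrt x\ge(3x-x^2)/2$, with $x=t_j/\eta$, gives $\tau\ge\sqrt\eta\,(1-p/(2\eta k))$. Hence $\tau^2\ge\eta-p/k$.

For the code spanned by $|\bar1\ra,\dots,|\bar m\ra$, formula \eqref{eq:kraus} and the Cauchy--Schwarz inequality give
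\[
\Ft=\frac1{m^2}\,\E\bigg[\Big(\sum_j\sqrt{t_j}\Big)^2+\frac{\sum_j(1-t_j)^2}{\sum_j(1-t_j)}\bigg]\ge\tau^2+\frac p{m^2},
\]
where $0/0=0$. For the second code, replace $|\bar m\ra$ by $|\bar0\ra$ and take $\sigma=m|\bar0\ra\la\bar0|+\sum_{j=1}^{m-1}|\bar\jmath\ra\la\bar\jmath|$. The image of $\sigma$ has weight at most $2m$ on $|0\ra$. Keeping only the pair $(K_0,K_0)$ in \eqref{eq:kraus}, we find
\[
F_\sigma\ge\frac{\big(2^{-1/2}+(m-1)\tau\big)^2}{m^2}\ge\tau^2+\frac{2\eta\,(2^{-1/2}-\sqrt\eta)}m .
\]
Since $\eta<1/2$, this proves (i).

\paragraph{The gain for the transpose channel:} Now take any code, decoded by its transpose channel. The channel output is a direct sum over $S$, and the probability of $S$ cancels in \eqref{eq:tc}. So $P_S$ is given by \eqref{eq:tc} with $B=A_S$, up to a completion that annihilates $\psi$. Apply Lemma~\ref{lem:flag} with $N=N_S$ to obtain projections $f_S$ on $A_S$. By Lemma~\ref{lem:affine},
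\begin{align}\label{eq:flags}
\E\|(I-f_S)v(S)\|^2\le\frac s4+\frac C{m^2},\qquad\E\la\psi|f_SP_{S'}|\psi\ra\le C(s+m^{-2}).
\end{align}
As $S$ and $S'$ are disjoint, $f_S$ commutes with $P_{S'}$ and $f_{S'}$, and $f_{S'}$ commutes with $P_S$. Therefore
\begin{align*}
\la v(S),v(S')\ra={}&\la P_S\psi,P_{S'}f_S\psi\ra+\la P_Sf_{S'}\psi,P_{S'}(I-f_S)\psi\ra\\
&+\la(I-f_S)v(S),(I-f_{S'})v(S')\ra .
\end{align*}
Bound the first two terms by Lemma~\ref{lem:tests}(i) and the third by the Cauchy--Schwarz inequality. With \eqref{eq:flags} and exchangeability, this yields
\begin{align}\label{eq:gain}
\omega\le\frac Cm\sqrt{s+m^{-2}}+\frac s4+\frac C{m^2}\le\frac s2+\frac{C}{m^2}.
\end{align}

\paragraph{The loss for the transpose channel:} We first truncate the tests $O_i$ so that their sum is bounded. For a constant $\alpha$ to be fixed shortly, let
\[
\Lambda=\Big\{\sum_{i\notin T}O_i\le\frac{\alpha n}m\Big\},\qquad O_i'=\Lambda O_i\Lambda,\qquad\bar O_i=\tfrac1mI_R\ox\tr_RO_i',\qquad Z_i=O_i'-\bar O_i .
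\]
The operators $O_i'$ and $\bar O_i$ lie between $0$ and $I$, and each family sums to at most $(\alpha n/m)I$. Hence
\begin{align}\label{eq:Zsum}
\sum_{i\notin T}Z_i^2\le\lambda^2I,\qquad\lambda^2=4\alpha n/m,
\end{align}
and Lemma~\ref{lem:signed} applies.

From $I-\Lambda\le\frac m{\alpha n}\sum_iO_i$ we get $\tr_R(I-\Lambda)\le(m/\alpha)I$. The triangle inequality for the seminorm $x\mapsto\|O_i^{1/2}x\|$ gives
\[
O_i'\le2O_i+2(I-\Lambda),\qquad O_i\le2O_i'+2(I-\Lambda).
\]
The first of these implies $\bar O_i\le(2/m+2/\alpha)I$. By Lemma~\ref{lem:tests}(ii), $\|(I-\Lambda)v(S)\|^2\le1/\alpha$. Bessel's inequality and \eqref{eq:cond}, with $U=T$ and $r=q$, then show that $\E\sum_{i\notin T}\|(I-\Lambda)u_i\|^2\le C/\alpha+Cs$. Together with \eqref{eq:signal}, these estimates give $\cS\ge c_0/2-C(s+1/m+1/\alpha)$, with $C$ independent of $\alpha$. We fix $\alpha$, depending only on $p$ and $d$, so that
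\begin{align}\label{eq:Stc}
\cS\ge c_0/4-C(s+1/m).
\end{align}

It remains to bound $\cX$. The flag $f_S$ commutes with $Z_i$, so
\[
\la v(S)|Z_i|u_i\ra=\la Z_i(I-f_S)v(S),u_i\ra+\la Z_iv(S),f_Su_i\ra .
\]
By \eqref{eq:Zsum} and the Cauchy--Schwarz inequality,
\[
|\cX|\le C\lambda\big(\E\|(I-f_S)v(S)\|^2\big)^{1/2}+\lambda\Big(\E\sum_{i\notin S}\|f_Su_i\|^2\Big)^{1/2}.
\]
For the last sum we use \eqref{eq:cond} with $U=S$ and $r=\theta$, and then Bessel's inequality:
\[
\E\sum_{i\notin S}\|f_Su_i\|^2\le Cs+C\,\E\|f_Sv(S')\|^2\le Cs+C\,\E\la\psi|f_SP_{S'}|\psi\ra .
\]
Thus \eqref{eq:flags} gives $|\cX|\le C\lambda\sqrt{s+m^{-2}}$.

Lemma~\ref{lem:signed} and \eqref{eq:Stc} now imply $c_0/4\le C(1+\lambda)\sqrt{s+m^{-2}}$. In other words, $s+m^{-2}\ge c\min\{1,m/n\}$. By \eqref{eq:s} and \eqref{eq:gain},
\[
\frac{F(F-\eta)}p=\omega-s\le\frac C{m^2}-c\min\{1,m/n\}.
\]
Since $\eta/2\le F\le1$, part (ii) follows.

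\paragraph{The loss for a general decoder:} Let $p>3/4$, and take any code and any decoder. This time put $Z_i=O_i-\frac1mI_R\ox\tr_RO_i$. Then $\|Z_i\|\le1$ and $\tr_RZ_i^2\le\tr_RO_i^2\le I$, so Lemma~\ref{lem:signed} applies with $\lambda^2=n/m$. By \eqref{eq:signal}, $\cS\ge c_0-C(s+1/m)$. The maps $X\mapsto\tr(X)I\pm X^\top$ are completely positive, so $\|O_i^\Gamma\|\le\|\tr_RO_i\|\le1$. Hence $\|Z_i^\Gamma\|\le2$.

Put $U=S\cup T$. Given $S$ and $T$, choose $\tilde S\subseteq U^c$ by including each site independently with probability $r=\eta/(\frac12-\eta)$. The assumption $p>3/4$ says exactly that $r<1$. The set $\tilde S$ has the same law as $S$.

By Lemma~\ref{lem:tests}(ii) and \eqref{eq:cond}, replacing $u_i$ by $w_i(U)$ changes $\cX$ by at most $C\lambda\sqrt s$. After this replacement $\cX$ becomes
\[
\frac{\E\la v(S)|\tilde Z|v(\tilde S)\ra}{r(1-r)},\qquad\tilde Z=\sum_{i\notin U}(\mathbf 1_{i\in\tilde S}-r)Z_i .
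\]
The sets $S,\tilde S,T$ are disjoint, so Lemma~\ref{lem:tests}(iv) bounds the inner product by $\frac1m\|\tilde Z^\Gamma W_S\psi\|$, where $W_S$ is the isometry of $P_S$. Conditionally on $S$ and $T$, the vectors $Z_i^\Gamma W_S\psi$ are fixed, and their coefficients are independent and centered. Therefore $\E\|\tilde Z^\Gamma W_S\psi\|^2\le4n$, and $|\cX|\le C(\sqrt n/m+\lambda\sqrt s)$.

Lemma~\ref{lem:signed} now gives
\[
c_0\le C\frac{\sqrt n}m+C\Big(1+\sqrt{\frac nm}\Big)\sqrt s .
\]
For a sufficiently large constant $C_1$ and $m\ge C_1\sqrt n$, it follows that $s\ge c\min\{1,m/n\}$. For $m<C_1\sqrt n$ we have $m/n<C_1^2/m$. In both cases $s\ge c\min\{1,m/n\}-C/m$. Since $F-\eta=p(\omega-s)/F\le p/m-ps$, part (iii) follows. \qed

\subsection{Asymptotic expansion}

\begin{theorem}\label{thm:asymptotic}
Fix $d\ge2$ and $1/2<p<1$. At error $\eps=p$,
\[
\Qt np(\cE_p)=\tfrac13\log n+O(1),\qquad\Qet np(\cE_p)\ge\Qp np(\cE_p)\ge\tfrac12\log n-O(1).
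\]
If $p>3/4$, then both $\Qet np(\cE_p)$ and $\Qp np(\cE_p)$ equal $\frac12\log n+O(1)$.
\end{theorem}

\begin{proof}
The required fidelity is $\eta$. By Theorem~\ref{thm:fidelity}(i), the transpose channel reaches it when $m^3\le n$, and a Petz map reaches it when $m^2\le cn$. Conversely, if $\Ft\ge\eta$, part (ii) gives $\min\{1,m/n\}\le C/m^2$, so $m\le Cn^{1/3}$. If $p>3/4$ and $F\ge\eta$, part (iii) gives $\min\{1,m/n\}\le C/m$, so $m\le C\sqrt n$.
\end{proof}

\begin{remark}
The theorem concerns entanglement fidelity. The average fidelity, also used in~\cite{BDL16}, equals $(mF+1)/(m+1)$~\cite{HHH99}. This adds a gain of order $1/m$ for every decoder, and under that criterion our first code already carries $\frac12\log n-O(1)$ qubits with the transpose channel.

Three questions remain open. For $1/2<p\le3/4$, Theorems~\ref{thm:oneshot} and~\ref{thm:asymptotic} only place $\Qet np(\cE_p)$ between $\frac12\log n$ and $\log n$, up to constants. At $p=1/2$ our converse does not apply, because the factor $\theta(1-\theta^2)$ in Lemma~\ref{lem:affine} vanishes. Finally, consider all fixed channels and errors for which $\Qet n\eps\to\infty$. The infimum of $\liminf_n\Qt n\eps/\Qet n\eps$ over them lies between $1/3$ and $2/3$, and we do not know its value.
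\end{remark}

\appendix

\section{Properties of tests}\label{app:tests}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Write $P=W^\dagger\Phi W$ and $P'=W'^\dagger\Phi'W'$, where $\Phi=\Phi_{RL}$ and $\Phi'=\Phi_{RL'}$. The two isometries act on different systems, neither of which meets $RE$. Hence
\[
\la Px,ZP'y\ra=\la\Phi WW'x,\,Z\Phi'WW'y\ra .
\]
Since $\|\Phi\Phi'\|=1/m$, taking $Z=I$ proves (i). For (iv), use $\Phi Z=\Phi Z^\Gamma$ and the fact that $Z^\Gamma$ commutes with $\Phi'$ and $W'$.

Now put $\hat v=\Phi W\psi$, so that $P\psi=W^\dagger\hat v$. Every $Y$ on $RE$ satisfies $\Phi Y\Phi=\frac1m\Phi\ox\tr_RY$. Taking $Y=Z^\dagger Z$ gives $\|ZP\psi\|\le\|Z\hat v\|\le\|Z\|_\psi$, which is (ii). If $\tr_RZ=0$, then $\la\hat v,Z\hat v\ra=0$, and so
\[
\la P\psi,ZP\psi\ra=-\la(I-WW^\dagger)\hat v,Z\hat v\ra .
\]
As $\|(I-WW^\dagger)\hat v\|^2=\la\psi|P-P^2|\psi\ra$, this proves (iii).
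\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:know}]
Assume $\|u\|=1$ and put $\beta=\beta(B)+\beta(B')$. The program defining $\beta(B)$ is strictly feasible. By semidefinite duality there are $\sigma_B,\Theta_{RB}\ge0$ such that $\tr\sigma+\tr\Theta=\beta(B)$ and the $RB$ marginal of $u$ is at most $\Sigma=I_R\ox\sigma+\Theta$.

Write $u=x+e$ with $x=\sigma\Sigma^{-1}u$ and $e=\Theta\Sigma^{-1}u$. View $u$ as a matrix with rows indexed by $RB$. Then $\Sigma^{-1/2}u$ is a contraction, and so are $\sigma^{1/2}\Sigma^{-1/2}$ and $\Theta^{1/2}\Sigma^{-1/2}$. It follows that $\|e\|^2\le\tr\Theta\le\beta$. It also follows that the $B\times B'$ blocks of $x$, indexed by basis vectors $j$ of $R$ and $k$ of $E$, have the form
\[
x_{jk}=\sigma^{1/2}K_{jk},\qquad\sum_jK_{jk}^\dagger K_{jk}\le I\quad\text{for each }k .
\]
The same argument for $B'$, followed by transposition, gives $u=x'+e'$ with $\|e'\|^2\le\beta$ and
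\[
x'_{jk}=K'_{jk}\tau^{1/2},\qquad\sum_jK'_{jk}K_{jk}'^{\dagger}\le I,\qquad\tau\ge0,\quad\tr\tau\le\beta(B').
\]
The Cauchy--Schwarz inequality, applied for each $k$, yields
\[
|\la x,x'\ra|=\Big|\sum_{k,j}\tr\big[(K_{jk}\tau^{1/2})^\dagger\sigma^{1/2}K'_{jk}\big]\Big|\le d\sqrt{\tr\tau\,\tr\sigma}\le\frac{d\beta}2 .
\]
Hence $1=\la x,x'\ra+\la x,e'\ra+\la e,u\ra\le d\beta/2+2\sqrt\beta+\beta$. If $\beta<1/(9d)$, the right-hand side is less than $5/6$, a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:signed}}\label{app:signed}

Fix $T$, write $\E_T$ for the conditional expectation, and let all indices range over $T^c$. Put $y_i=\mathbf 1_{i\in S}-q$, $\gamma=q(1-q)$, $w_i=w_i(T)$ and
\[
Z=\sum_iy_iZ_i,\qquad\bar v=\E_Tv,\qquad h=\bar v+\sum_iy_iw_i .
\]
The function $h$ is the best affine approximation of $v$ given $T$. Therefore $\E\|v-h\|^2\le\E\|v-\ell\|^2\le Cs$.

We have $\E_T\|Z\|_\psi^2=\gamma\sum_i\|Z_i\|_\psi^2\le\lambda^2$. Since $S$ and $T$ are disjoint, parts (ii) and (iii) of Lemma~\ref{lem:tests} give
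\begin{align}\label{eq:Zv}
\E_T\|Zv\|^2\le\lambda^2,\qquad|\E\la v|Z|v\ra|\le\lambda\sqrt\delta\le C\lambda\sqrt s .
\end{align}

We next show that $\E_T\|Zh\|^2\le3\lambda^2$. The identity $y_i^2=\gamma+(1-2q)y_i$ gives the orthogonal expansion
\[
Zh=\gamma\sum_iZ_iw_i+\sum_iy_iZ_i\big(\bar v+(1-2q)w_i\big)+\sum_{i<j}y_iy_j(Z_iw_j+Z_jw_i).
\]
The constant term equals $\E_T[Zv]$, so its squared norm is at most $\lambda^2$. By Bessel's inequality and Lemma~\ref{lem:tests}(ii), the other terms contribute at most
\[
2\sum_i\Big(\|Z_i\bar v\|^2+\gamma\sum_j\|Z_iw_j\|^2\Big)\le2\sum_i\E_T\|Z_iv\|^2\le2\lambda^2 .
\]
Since $\la h|Z|h\ra=\la v|Z|v\ra-\re\la Z(v+h),v-h\ra$, this bound and \eqref{eq:Zv} imply
\begin{align}\label{eq:hZh}
|\E\la h|Z|h\ra|\le C\lambda\sqrt s .
\end{align}

Put $\bar v_i=\bar v-qw_i=\E_T[v\mid i\notin S]$. Adding site $i$ to $S$ adds $w_i$ to $h$, and so
\[
\E_T\la h|Z|h\ra=\gamma\sum_i\Big(\la w_i|Z_i|w_i\ra+2\re\la\bar v_i|Z_i|w_i\ra\Big).
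\]
Average over $T$ and replace $w_i$ by $u_i$, using \eqref{eq:cond}. In the first term this costs at most $C\sqrt s$, because $\|Z_i\|\le1$ and the sums $\sum_i\|w_i\|^2$ and $\sum_i\|u_i\|^2$ are bounded. In the second it costs at most $C\lambda\sqrt s$, because $\|Z_i\bar v_i\|\le\|Z_i\|_\psi$. Finally, $\E\sum_i\la\bar v_i|Z_i|u_i\ra=\cX/(1-q)$. Thus \eqref{eq:hZh} becomes
\[
\Big|\cS+\frac2{1-q}\re\cX\Big|\le C(1+\lambda)\sqrt s,
\]
which proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{Alh26} M.~A.~Alhejji, N.~Lordi, O.~Baraskar, A.~Shlosberg, and E.~Knill, ``Constraints on recovering quantum information after erasure,'' arXiv:2607.17319 (2026).

\bibitem{BK02} H.~Barnum and E.~Knill, ``Reversing quantum dynamics with near-optimal quantum and classical fidelity,'' J.~Math.~Phys. \textbf{43}, 2097--2106 (2002).

\bibitem{BDL16} S.~Beigi, N.~Datta, and F.~Leditzky, ``Decoding quantum information via the Petz recovery map,'' J.~Math.~Phys. \textbf{57}, 082203 (2016), arXiv:1504.04449.

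\bibitem{BCW14} M.~Berta, P.~J.~Coles, and S.~Wehner, ``Entanglement-assisted guessing of complementary measurement outcomes,'' Phys.~Rev.~A \textbf{90}, 062127 (2014).

\bibitem{Bur25} L.~Burri, ``Entanglement fidelity of Petz decoder for one-shot entanglement transmission,'' arXiv:2502.17411 (2025).

\bibitem{CW26} M.~Can and M.~M.~Wilde, ``One-shot entanglement generation and distillation via Petz recovery and binary hypothesis testing,'' arXiv:2610.31501 (2026).

\bibitem{CAS26} C.~Castro-Landolt, R.~G.~Ahmed, and G.~Smith, ``Optimal fidelity over zero-capacity erasure channels,'' arXiv:2611.30902 (2026).

\bibitem{Che26} H.-C.~Cheng, ``Quantum communication: a discrimination approach,'' arXiv:2610.40358 (2026).

\bibitem{Fai20} P.~Faist, S.~Nezami, V.~V.~Albert, G.~Salton, F.~Pastawski, P.~Hayden, and J.~Preskill, ``Continuous symmetries and approximate quantum error correction,'' Phys.~Rev.~X \textbf{10}, 041018 (2020).

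\bibitem{Fri08} E.~Friedgut, ``On the measure of intersecting families, uniqueness and stability,'' Combinatorica \textbf{28}, 503--528 (2008).

\bibitem{Has14} M.~B.~Hastings, ``Notes on some questions in mathematical physics and quantum information,'' arXiv:1404.4327 (2014).

\bibitem{HHH99} M.~Horodecki, P.~Horodecki, and R.~Horodecki, ``General teleportation channel, singlet fraction, and quasidistillation,'' Phys.~Rev.~A \textbf{60}, 1888 (1999).

\bibitem{Kon26} T.~V.~Kondra, R.~Brinster, H.~Kampermann, D.~Bru\ss, and N.~Wyderka, ``Sharp quantum capacity thresholds: Exponential strong converses for degradable and antidegradable channels,'' arXiv:2608.01308 (2026).

\bibitem{MW14} C.~Morgan and A.~Winter, ``\,`Pretty strong' converse for the quantum capacity of degradable channels,'' IEEE Trans.~Inf.~Theory \textbf{60}, 317--333 (2014).

\bibitem{MDS13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, ``On quantum R\'enyi entropies: A new generalization and some properties,'' J.~Math.~Phys. \textbf{54}, 122203 (2013).

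\bibitem{Wil26} M.~M.~Wilde, ``Second-order asymptotics for the quantum and private capacities of the erasure channel,'' arXiv:2611.32395 (2026).

\bibitem{WWY14} M.~M.~Wilde, A.~Winter, and D.~Yang, ``Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy,'' Commun.~Math.~Phys. \textbf{331}, 593--622 (2014).

\end{thebibliography}
\end{document}
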